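# An Area Law for Exactly Markovian Coarsening of Lattice Random Fields

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Markov random field (MRF) usually ceases to be Markovian when its resolution is reduced. This paper determines, up to a constant factor, how many bits a coarse site must carry to prevent this. The fine field is a stationary, tail-trivial, reflection positive MRF on $\mathbb Z^d$, $d\ge2$, with finitely many states and positive definite nearest-neighbor weights. Pure phases of the Ising and Potts ferromagnets provide examples at every positive temperature. Each of the disjoint blocks of side $L$ is replaced by a label, using an arbitrary mirror-symmetric rule, deterministic or random. It is shown that if the labels form an MRF of any finite range, then either they are independent or there are at least $2^{L^{d-1}/2}$ possible labels. Recording the faces of each block attains this order of the exponent. In particular, for $L\ge2$, no symmetric binary rule gives a finite-range model other than white noise. It is also shown that a finite-state, finite-range fixed point of a mirror-invariant block-spin map has zero correlation length, provided it is stationary, positive, tail-trivial, and reflection positive in axial and diagonal mirrors.**

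*Index Terms*—**Markov random fields, multiresolution modeling, block-spin transformation, renormalization group, reflection positivity, area law.**

## I. Introduction

Multiresolution methods based on Markov random fields need a model at each resolution. The models are consistent if each is the image of the finest one under a coarsening map, and they are convenient if each has a finite neighborhood system. Pérez and Heitz [1] analyzed the conflict between these requirements by viewing a coarse field as the restriction of a larger MRF. They found that the usual subsampling schemes, and the stochastic transformations used by Gidas [2], destroy locality whenever two non-cancellation hypotheses, (H1) and (H2), hold. They ended by asking for a systematic account of the situations in which locality survives.

Most negative results concern one transformation at a time. Jeng [3] treated periodic subsampling, and Lakshmanan and Derin [4] treated Gaussian fields. Van Enter, Fernández, and Sokal [5] proved that several standard transforms of the low-temperature Ising model are not even Gibbsian. Such results leave open whether a better designed rule, perhaps with a few extra labels, could be exactly local. An obstruction covering a whole class of constructions is known in the different, linear setting of free lattice fermions [6].

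On the positive side, Luettgen, Karl, Willsky, and Tenney [7] obtain exact multiscale representations whose states are the values on block boundaries. Sufficient conditions of an information-theoretic kind for preserving locality appear in [8]–[10]. It is natural to ask whether a block boundary can be compressed to a few symbols with no loss of the Markov property.

This paper shows that it cannot. The fine field is a stationary, reflection positive pure phase of a nearest-neighbor model with positive definite weights, in dimension $d\ge2$. The blocks are disjoint cubes of side $L$, and the rule is only required to respect their mirror symmetries. If the coarse field is Markovian of some finite range and is not white noise, then its label set $\Lambda'$ satisfies

$$\log_2|\Lambda'|\ \ge\ \tfrac12L^{d-1}.$$

The bound does not depend on the temperature, the number of fine states, or the coarse range, and no non-cancellation hypothesis is needed. A second theorem concerns the practice of using the same model at every resolution. For positive, reflection positive pure phases with finite range, this can be exactly consistent under a mirror-invariant rule only if the correlation length is zero. That theorem also uses diagonal mirrors.

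Several ideas are borrowed. Reflection positivity and its Hilbert space are standard [11]. The screening property of Section III-A is a lattice analogue of the theorem of Burke and Rosenblatt on functions of reversible chains [12]. Lemma 4 is a lattice form of the Reeh–Schlieder property [13], and Lemma 5 is modeled on Takesaki's conditional expectations [14]. The analysis of the extreme site of an operator resembles arguments used for quantum cellular automata and dual-unitary circuits [15], [16]. The required versions are proved below.

The paper is organized as follows. Section II defines the fields and transformations. Section III associates an algebra of matrices with a Markovian coarse field, and obtains the area law by bounding its dimension from both sides. Section IV treats sharpness, the classical transformations, and fixed points. Section V lists open questions.

## II. Reflection Positive Fields and Block Transformations

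### A. Lattice Fields

Let $d\ge2$, and let $X=(X_x)_{x\in\mathbb Z^d}$ take values in a finite set $\Lambda$ with $q\ge2$ elements. An *observable* is a real function of finitely many $X_x$. The map $\tau_v$ moves the support of an observable by $v$. We call $x_d$ the *height*, call the other directions *horizontal*, and write $\tau=\tau_{e_d}$.

An *axial mirror* is a hyperplane $x_i=c$ with $c\in\frac12\mathbb Z$. A *diagonal mirror* is a hyperplane $x_i\pm x_j=c$ with $i\ne j$ and $c\in\mathbb Z$. The field is *reflection positive* in a mirror with reflection $\theta$ if its law is $\theta$-invariant and $\mathrm E[F\,\theta F]\ge0$ for every observable $F$ supported strictly on one side.

*Definition 1:* $X$ is *regular* if it is stationary, every finite pattern has positive probability, its tail $\sigma$-field is trivial, and it is reflection positive in all axial mirrors.

*Definition 2:* $X$ is a *nearest-neighbor ferromagnet* if it is a Gibbs field for the weights

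$$\prod_x\prod_{i=1}^dK_i(X_x,X_{x+e_i}),$$

where each $K_i$ is a symmetric positive definite matrix with positive entries.

Single-site weights can be absorbed in the $K_i$. The Gibbs distribution in a box with constant boundary values is reflection positive in the axial mirrors of the box [11], [17]. The following fields therefore satisfy both definitions, at any inverse temperature $0<\beta<\infty$:

- the plus phase of the Ising ferromagnet in any uniform field;
- the Potts ferromagnet with constant boundary condition;
- any nearest-neighbor ferromagnet whose Gibbs measure is unique.

Convergence, stationarity, and tail triviality for these examples are classical [17], [18].

### B. Block Transformations

Partition $\mathbb Z^d$ into the blocks $B_s=Ls+\{1,\dots,L\}^d$, $s\in\mathbb Z^d$. The label set $\Lambda'$ is either finite, with counting measure, or $\mathbb R^k$, with Lebesgue measure.

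*Definition 3:* A *block transformation* of side $L$ is a family of probability densities $p(\ell|\sigma)$ in $\ell\in\Lambda'$, indexed by $\sigma\in\Lambda^{B_0}$. The densities are continuous in $\ell$, and no function $p(\ell|\cdot)$ is identically zero. Given $X$, the coarse variables $Y_s$ are independent, with densities $p(\cdot|X_{B_s})$. The transformation is *symmetric* if the set of functions $\{p(\ell|\cdot):\ell\in\Lambda'\}$ is preserved by the $d$ axial reflections of the block. Its *rank* is

$$\rho=\dim\operatorname{span}\{p(\ell|\cdot):\ell\in\Lambda'\}.$$

Thus $Y$ is the restriction of $(X,Y)$ to the coarse sites, as in [1, Sec. IV-C]. Deterministic rules are included. We always have $\rho\le|\Lambda'|$. If the rule uses the block only through a statistic taking $m$ values, then $\rho\le m$.

For a finite set $W$ of coarse sites and $y\in\Lambda'^W$, the observable

$$g_y=\prod_{s\in W}p(y_s|X_{B_s})$$

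is called a *likelihood* on $W$. For regular $X$, the density of $Y_W$ is $\mathrm E[g_y]>0$.

Let $\mathcal G_u=\{s:0<\|s-u\|_\infty\le r\}$. The field $Y$ is *Markovian of range $r$* if each $Y_u$ is conditionally independent of the remaining variables given $Y_{\mathcal G_u}$. In that case there is a conditional density $\gamma>0$ such that

$$\mathrm E\big[p(\ell|X_{B_u})\,g_y\big]=\gamma(\ell|y_{\mathcal G_u})\,\mathrm E[g_y]\tag{1}$$

whenever $\mathcal G_u\subset W$ and $u\notin W$. By continuity, (1) holds for all $\ell$ and $y$. Below, "Markovian" means Markovian of some finite range. We call $Y$ *white noise* if its variables are independent.

### C. The Hilbert Space of a Mirror

Let $X$ be regular, and from now on let $\theta$ be the reflection $x_d\mapsto1-x_d$. On observables supported in $\{x_d\ge1\}$, the form $\langle F,G\rangle=\mathrm E[\theta F\cdot G]$ is positive semidefinite. Taking the quotient by null vectors and completing gives a real Hilbert space $\mathcal H$. Write $[F]$ for the class of $F$, and $\Omega=[1]$.

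The shift $V[F]=[\tau F]$ is symmetric. It is a well-defined contraction, by repeated use of the Cauchy–Schwarz inequality and the bound $\|[\tau^nF]\|\le\|F\|_\infty$. Reflection positivity in the mirror $x_d=1$ gives $V\ge0$.

*Lemma 1:* (a) A closed subspace invariant under $V^L$ is invariant under $V$.

(b) If $V$ is injective, then for every $n_0\ge1$, each $\psi\in\mathcal H$ lies in the closed span of $\{V^{Ln}\psi:n\ge n_0\}$.

*Proof:* For (a), $V$ is a norm limit of polynomials in $V^L$. For (b), the spectral theorem shows that $1-(1-V^{Ln_0})^k$ tends strongly to the identity as $k\to\infty$. ■

Any of the $2d$ directions $\pm e_i$ can serve as the upward direction in these constructions and in those that follow.

## III. Properties of a Markovian Coarse Field

Throughout this section, $X$ is regular, the transformation is symmetric, and $Y$ is Markovian of range $r$. From Section III-B onward, $X$ is also a nearest-neighbor ferromagnet.

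### A. Screening by One Ring of Labels

We first show that a single layer of labels screens the fine variables, whatever the value of $r$.

*Lemma 2:* Let $u_d\ge1$, and let $W\subset\{s:s_d\ge0\}\setminus\{u\}$ be a finite set containing $\mathcal G_u\cap\{s_d\ge0\}$. For each $y\in\Lambda'^W$ and $\ell\in\Lambda'$, there is $c>0$ such that

$$\mathrm E\big[G\,p(\ell|X_{B_u})\,g_y\big]=c\,\mathrm E[G\,g_y]$$

for all observables $G$ supported in $\{x_d\le0\}$.

*Proof:* Write $g_y=h_0g'$, where $h_0$ collects the factors in the layer $s_d=0$. For a constant $c$ to be chosen, define

$$\Psi_0=\tau^{-L}\big((p(\ell|X_{B_u})-c)\,g'\big),\qquad \Psi_{k+1}=h_k\,\tau^L\Psi_k,\qquad h_{k+1}=\tau^L\theta h_k.$$

By symmetry of the rule, every $h_k$ is a likelihood on the same blocks as $h_0$. Since $\Psi_1=(p(\ell|X_{B_u})-c)g_y$, the assertion is that $[\Psi_1]=0$.

For $k\ge1$, a translation by $Le_d$ gives

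$$\langle\Psi_k,\Psi_k\rangle=\mathrm E\big[\theta h_{k-1}\cdot\tau^{-L}\theta\Psi_{k-1}\cdot\Psi_k\big]=\langle\Psi_{k-1},\Psi_{k+1}\rangle.\tag{2}$$

Now $\Psi_{r+1}=(p(\ell|X_{B_{u'}})-c)g_{y'}$, where $u'=u+re_d$. The pattern $y'$ does not depend on $c$, and its domain contains all of $\mathcal G_{u'}$. Choose $c=\gamma(\ell|y'_{\mathcal G_{u'}})$. The observable $\theta\Psi_{r+1}$ is a linear combination of likelihoods in $\{s_d<0\}$, so (1) gives $[\Psi_{r+1}]=0$. Downward induction using (2) gives $[\Psi_1]=0$. ■

The *ring* of a box $\Delta$ of coarse sites is the set $R$ of coarse sites at $\ell^\infty$-distance one from $\Delta$.

*Proposition 1:* For each observable $F$ supported in the blocks of $\Delta$, there is a linear combination $F^R$ of likelihoods on $R$ such that

$$\mathrm E[Fg]=\mathrm E[F^Rg]\tag{3}$$

for every likelihood $g$ on a set disjoint from $\Delta\cup R$.

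*Proof:* Take a box $U$ containing $\Delta\cup R$ and the domain of $g$. Let $M=U\setminus(\Delta\cup R)$, and let $Z$ consist of the sites outside $U$ within distance $r$ of it. For patterns $\eta,\xi,\zeta$ on $R,M,Z$, consider

$$\mathrm E[Fg_\eta g_\xi g_\zeta]\,\big/\,\mathrm E[g_\eta g_\xi g_\zeta].$$

Each $u\in M$ lies beyond some face of $\Delta$, with a full layer of blocks between it and that face. Apply Lemma 2 to the hyperplane of this face, in both the numerator and the denominator. The same constant $c$ appears in both, so the ratio does not depend on $\xi_u$. It is therefore independent of $\xi$.

Integrating out some or all coordinates of $\xi$, and dividing by $\mathrm E[g_\zeta]^2$, we obtain

$$\mathrm E[Fg_\eta g|Y_Z]\ \mathrm E[g_\eta|Y_Z]=\mathrm E[Fg_\eta|Y_Z]\ \mathrm E[g_\eta g|Y_Z].$$

The variables $Y_Z$ are generated from $X$ outside the blocks of $U$ and from independent noise. As $U\uparrow\mathbb Z^d$, tail triviality shows that each conditional expectation converges in $L^1$ to the unconditional one. Hence

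$$\mathrm E[Fg_\eta g]=\varphi(\eta)\,\mathrm E[g_\eta g],\qquad\varphi(\eta)=\mathrm E[Fg_\eta]/\mathrm E[g_\eta].$$

The function $\varphi$ is bounded. Integration over $\eta$ gives (3) with $F^R=\int\varphi(\eta)g_\eta\,d\eta$, which belongs to the finite-dimensional span of the $g_\eta$. ■

### B. Observables as Local Matrices

For finite $I\subset\mathbb Z^{d-1}$, let $\mathcal A(I)$ be the algebra of real matrices indexed by $\Lambda^I$. Smaller algebras are embedded in larger ones by tensoring with the identity. For infinite $I$, take the union over finite subsets, and put $\mathcal A=\mathcal A(\mathbb Z^{d-1})$. A star denotes transposition. The *support* of $a$ is the smallest $I$ with $a\in\mathcal A(I)$.

Write $K=K_d$. In a large finite box $J\subset\mathbb Z^{d-1}$, let $\mathbf K=K^{\otimes J}$. Let $D$ be the diagonal matrix whose entry $D(\sigma)$ is the product of the horizontal bond weights of $\sigma\in\Lambda^J$. Define

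$$\alpha(a)=TaT^{-1},\qquad T=\mathbf K^{1/2}D\,\mathbf K^{1/2}.$$

This is independent of $J$ once $J$ contains the support of $a$ and its neighbors. Thus $\alpha$ is an automorphism of $\mathcal A$, and $\alpha(a)^*=\alpha^{-1}(a^*)$.

Regard a function $f$ of one row as a diagonal matrix, and put $\tilde f=\mathbf K^{1/2}f\,\mathbf K^{-1/2}$. For a finite product $F=\prod_tf_t(X_{\cdot,t})$, define

$$\widehat F=\prod_t\alpha^{t-1}(\tilde f_t),\tag{4}$$

with $t$ increasing from left to right. Extend this map linearly to all observables.

*Lemma 3:*

1. $\widehat{\tau F}=\alpha(\widehat F)$ and $\widehat{\theta F}=\widehat F^*$. The map (4) commutes with horizontal translations and reflections.
2. If $F$ lies entirely below $G$, then $\widehat{FG}=\widehat F\widehat G$. If $G'$ is a sufficiently distant horizontal translate of any given $G$, then $\widehat{FG'}=\widehat{G'}\widehat F$.
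3. The observables on $I\times\{0,1\}$ are mapped onto $\mathcal A(I)$.
4. If $\widehat F=0$, then $\mathrm E[F]=0$.

*Proof:* Part 1 follows from (4) and the identity $\alpha^{-1}(\tilde f)=\tilde f^*$. Part 2 follows from (4), since matrices with disjoint supports commute.

For part 3, the indicator that rows $0$ and $1$ equal $\sigma$ and $\sigma'$ on $I$ is mapped to

$$\mathbf K(\sigma,\sigma')\,\mathbf K^{-1/2}E_{\sigma\sigma'}\mathbf K^{-1/2},$$

where now $\mathbf K=K^{\otimes I}$ and $E_{\sigma\sigma'}$ is a matrix unit. These matrices form a basis of $\mathcal A(I)$.

For part 4, translate $F$ to heights $1,\dots,n$, and condition on $X$ outside $J\times\{1,\dots,n\}$, with $J$ large. Let $T_t$ be the matrix $T$ with the lateral boundary weights of row $t$ included in $D$. For a product observable, the conditional expectation is a fixed linear functional of $\tilde f_1T_1\cdots\tilde f_nT_n$. We have $T_ta=\alpha(a)T_t$ for $a$ supported away from the boundary of $J$, so this matrix equals $\widehat F\,T_1\cdots T_n$. By linearity, the conditional expectation vanishes whenever $\widehat F=0$. ■

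We may therefore define a linear functional on $\mathcal A$ by $\omega(\widehat F)=\mathrm E[F]$. Every $a\in\mathcal A$ equals $\widehat F$ for some $F$ supported at heights $1$ and $2$, and $\langle F,G\rangle=\omega(\widehat F^*\widehat G)$. Writing $a\Omega=[F]$ identifies $\mathcal A\Omega$ with a dense subspace of $\mathcal H$.

The algebra acts on $\mathcal H$ by left multiplication. The action is bounded because $\|a\|^2-a^*a$ is positive semidefinite. It is faithful because full matrix algebras are simple. Finally,

$$V(a\Omega)=\alpha(a)\Omega.$$

Thus $V$ has dense range and, being self-adjoint, is injective.

For $v\in\mathbb Z^d\setminus\{0\}$, define

$$\mathcal N_v=\{F:\text{ for every observable }G,\ \mathrm E[F\,\tau_{nv}G]=0\text{ for all large }n\}.\tag{5}$$

*Lemma 4:* If $a\Omega=0$, then $a=0$. Moreover, the kernel $\mathcal N$ of $F\mapsto\widehat F$ does not depend on the choice of the upward direction.

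*Proof:* For large $n$,

$$\mathrm E[F\,\tau^{-n}G]=\langle V^n\widehat G^*\Omega,\widehat F\Omega\rangle.$$

Since $V$ is positive and injective, and we may take $\widehat G^*=\widehat F$, it follows that $\mathcal N_{-e_d}=\{F:\widehat F\Omega=0\}$. By Lemma 3(2), such an $F$ belongs to $\mathcal N_{\pm e_j}$ for all $j<d$. Changing the upward direction gives $\mathcal N_v\subset\mathcal N_w$ for any two perpendicular axial unit vectors. As $d\ge2$, all $2d$ of these spaces coincide. Call their common value $\mathcal N$.

Let $F\in\mathcal N$, and let $G$ be any observable. When $e_1$ is the upward direction, $\tau$ is a horizontal translation. Lemma 3(2), applied in that direction, shows that $F\,\tau^nG\in\mathcal N$ for large $n$. Returning to the direction $e_d$, this says that

$$\widehat F\,V^n\widehat G\Omega=0\quad\text{for all large }n.$$

By Lemma 1(b), $\widehat F\widehat G\Omega=0$. Since $G$ is arbitrary and the action is faithful, $\widehat F=0$. Both assertions follow. ■

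### C. The Algebra of the Coarse Field

Let $\mathcal Y$ be the linear span of all likelihoods, including the constant $1$. Put

$$\mathcal B=\{\widehat G:G\in\mathcal Y\},\qquad\mathcal B(I)=\mathcal B\cap\mathcal A(I).$$

By construction, $\mathcal B$ is invariant under translations by whole blocks. The Markov property forces invariance under all fine translations.

*Lemma 5:* $\mathcal B$ is an algebra. It is invariant under transposition, under $\alpha^{\pm1}$, and under all horizontal translations and axial reflections. There is a linear projection $\Pi$ of $\mathcal A$ onto $\mathcal B$ such that

$$\Pi(bab')=b\,\Pi(a)\,b'\quad(b,b'\in\mathcal B),\qquad\omega\circ\Pi=\omega,\qquad\Pi\alpha=\alpha\Pi.\tag{6}$$

In the notation of Proposition 1, $\Pi(\widehat F)=\widehat{F^R}$.

*Proof:* The space $\mathcal B$ is invariant under $\alpha^{\pm L}$. By symmetry of the rule, it is also invariant under transposition and under the reflections $x_j\mapsto1-x_j$. Let $P$ be the orthogonal projection onto $\mathcal H_Y=\overline{\mathcal B\Omega}$. By Lemma 1(a), $P$ commutes with $V$.

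If $g,g'$ are likelihoods, so is $g\,\tau^{Ln}g'$ for large $n$. Hence $\widehat g\,V^{Ln}\widehat{g'}\Omega\in\mathcal H_Y$ for large $n$, and Lemma 1(b) gives $\widehat g\,\widehat{g'}\Omega\in\mathcal H_Y$. Thus $\mathcal B$ preserves $\mathcal H_Y$. Since $\mathcal B$ is closed under transposition, its elements commute with $P$.

Apply (3) to the likelihood $\tau^{-Ln}g\cdot\tau^{Ln'}g'$. For all large $n,n'$, this gives

$$\big\langle V^{Ln}\widehat g^{\,*}\Omega,\ (\widehat F-\widehat{F^R})\,V^{Ln'}\widehat{g'}\Omega\big\rangle=0.$$

By Lemma 1(b), $P\widehat FP=\widehat{F^R}P$. So for each $a\in\mathcal A$ there is $\Pi(a)\in\mathcal B$ with $PaP=\Pi(a)P$. By Lemma 4, $\Pi(a)$ is the only element of $\mathcal A$ satisfying $\Pi(a)\Omega=Pa\Omega$.

It follows that $\Pi$ is a linear projection onto $\mathcal B$, and that $\mathcal B=\{a:a\Omega\in\mathcal H_Y\}$. Hence $\mathcal B$ is an algebra. The identities (6) hold because $P$ fixes $\Omega$ and commutes with $\mathcal B$ and $V$.

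The last identity in (6) gives $\alpha(\mathcal B)=\mathcal B$. Equivalently, $\mathcal Y+\mathcal N$ is invariant under $\tau_{\pm e_d}$. By Lemma 4, this space does not depend on the upward direction. It is therefore invariant under every $\tau_{\pm e_i}$, and $\mathcal B$ is invariant under all horizontal translations. Combining these with the reflections above gives all horizontal axial reflections. ■

*Corollary 1:* For $m\ge1$,

$$\dim\mathcal B(\{1,\dots,mL\}^{d-1})\le\rho^{\,4(m+2)^{d-1}-2m^{d-1}}.\tag{7}$$

*Proof:* By Lemma 3(3), each element of this algebra is $\widehat F$ for some $F$ supported in the blocks of $\Delta=\{0,\dots,m-1\}^{d-1}\times\{-1,0\}$. It is fixed by $\Pi$, so it equals $\widehat{F^R}$. The likelihoods on $R$ span a space of dimension at most $\rho^{|R|}$, and $|R|$ is the exponent in (7). ■

### D. The Projection Does Not Enlarge Supports

Fix a horizontal axial unit vector $v$. Order $\mathbb Z^{d-1}$ lexicographically, comparing $v\cdot x$ first. Denote this translation-invariant order by $\prec$, and write $\mathcal A_{\prec z}$ and $\mathcal A_{\preceq z}$ for the algebras of the corresponding sets of sites. Introduce the one-site algebras

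$$\mathcal D_\pm=\{K^{\pm1/2}fK^{\mp1/2}:f\text{ diagonal}\}.$$

Transposition exchanges them. In $\mathcal A_{\prec z}\otimes\mathcal D_\pm$, the second factor acts at $z$.

*Lemma 6:* (a) $\mathcal D_+\cap\mathcal D_-$ consists of the scalars. No nonscalar $m\in\mathcal D_\pm$ commutes with $m^*$.

(b) If $a\in\mathcal A_{\preceq z}$, then $\alpha^{\pm1}(a)\in\mathcal A_{\prec z+v}\otimes\mathcal D_\pm$. The support of $\alpha^{\pm1}(a)$ omits $z+v$ if and only if $a\in\mathcal A_{\prec z}\otimes\mathcal D_\mp$.

*Proof:* (a) A common element gives $Kf=f'K$ with $f,f'$ diagonal. All entries of $K$ are nonzero, so $f$ is scalar. If $m\in\mathcal D_\pm$ commutes with $m^*$, then it is normal with real spectrum, hence symmetric. It then belongs to both algebras.

(b) Take the upper sign; the other case follows by transposition. Put $c=\mathbf K^{1/2}a\mathbf K^{-1/2}$. The matrix $DcD^{-1}$ has entries

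$$c(\sigma,\sigma')\,D(\sigma)/D(\sigma'),$$

and these vanish unless $\sigma$ and $\sigma'$ agree at all sites $\succ z$. Every neighbor of a site $\preceq z$ is $\preceq z+v$. Thus $DcD^{-1}$ belongs to $\mathcal A_{\preceq z+v}$ and is diagonal at $z+v$.

The only neighbor of $z+v$ that is $\preceq z$ is $z$ itself. So, for $v=\pm e_j$, an entry depends on the common value $s$ at $z+v$ only through the factor

$$K_j(\sigma_z,s)/K_j(\sigma'_z,s).$$

Since $K_j$ is invertible, this factor is constant in $s$ exactly when $\sigma_z=\sigma'_z$. Therefore $z+v$ is absent from the support exactly when $c$ is diagonal at $z$. The remaining conjugation by $\mathbf K^{1/2}$ acts site by site, and (b) follows. ■

*Lemma 7:* For each of these orders, $\Pi$ preserves $\mathcal A_{\prec z}$ and $\mathcal A_{\preceq z}$. It also preserves $\mathcal A(Q)$ for every box $Q$.

*Proof:* If one of these assertions fails, then for one of the orders there are $z$ and $a\in\mathcal A_{\prec z}$ such that $z$ is the largest site in the support of $\Pi(a)$.

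Put $w=z+v$. By Lemma 6, for at least one choice of sign, the element $c=\alpha^{\pm1}\Pi(a)$ of $\mathcal B$ has $w$ in its support. Write

$$c=\sum_kc_k\otimes m_k,$$

with $c_k\in\mathcal A_{\prec w}$ linearly independent and $m_k\in\mathcal D_\pm$ not all scalar.

Let $b$ be the image of $c^*$ under $x\mapsto2w-x$. By Lemma 5, $b\in\mathcal B$. It has the form $\sum_lm_l^*\otimes b_l$, with linearly independent $b_l$ supported on sites $\succ w$. Therefore

$$cb-bc=\sum_{k,l}c_k\otimes(m_km_l^*-m_l^*m_k)\otimes b_l.$$

By Lemma 6(a), some term with $k=l$ is nonzero, so $cb\ne bc$.

On the other hand, $\alpha^{\pm1}(a)\in\mathcal A_{\prec w}$ commutes with $b$, because their supports are disjoint. By (6), $c=\Pi(\alpha^{\pm1}(a))$ also commutes with $b$. This is a contradiction. ■

### E. The Area Law

*Proposition 2:* Suppose that $\mathcal B$ contains a nonscalar element, and put $\delta_n=\dim\mathcal B(\{1,\dots,n\}^{d-1})$. Then

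$$\liminf_{n\to\infty}\frac{\log_2\delta_n}{n^{d-1}}\ge1.$$

The inequality is strict if $d=2$.

*Proof:* Use the order with $v=e_1$. Choose a box $Q$ such that $\mathcal B(Q)$ contains a nonscalar element. Let $z$ be the smallest site of $Q$ for which $\mathcal B(\{x\in Q:x\preceq z\})$ contains a nonscalar element $a$. Put $Q'=\{x\in Q:x\prec z\}$. By Lemma 7 and the minimality of $z$, $\Pi$ maps $\mathcal A(Q')$ to scalars. Hence

$$\Pi(c)=\omega(c)\,1\qquad(c\in\mathcal A(Q')).\tag{8}$$

We claim that

$$c_0,c_1\in\mathcal A_{\prec z},\quad c_0+ac_1=0\quad\Longrightarrow\quad c_0=c_1=0.\tag{9}$$

Expand $c_0$ and $c_1$ in a basis of the tensor factor outside $Q'\cup\{z\}$. This reduces the claim to $c_0,c_1\in\mathcal A(Q')$. Multiply on the right by $c_1^*$ and apply $\Pi$. By (6) and (8),

$$\omega(c_0c_1^*)\,1+\omega(c_1c_1^*)\,a=0.$$

As $a$ is nonscalar, $\|c_1^*\Omega\|^2=\omega(c_1c_1^*)=0$. Lemma 4 gives $c_1=0$, which proves (9).

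List the points of $\{1,\dots,n\}^{d-1}$ in increasing order, and let $a_k\in\mathcal B$ be the translate of $a$ by the $k$th point. Define

$$\mathcal W_0=\mathbb R1,\qquad\mathcal W_k=\mathcal W_{k-1}+a_k\mathcal W_{k-1}.$$

The elements of $\mathcal W_{k-1}$ are supported strictly before the largest site of $a_k$. By the translates of (9), $\dim\mathcal W_k=2^k$. All these elements of $\mathcal B$ are supported in one cube of side $n+C$, with $C$ independent of $n$. Thus $\delta_{n+C}\ge2^{n^{d-1}}$, which gives the inequality.

Now let $d=2$, and put $\mathcal E=\mathcal A_{\prec z}\otimes\mathcal D_-$. By Lemma 6(b),

$$\mathcal E=\{c\in\mathcal A_{\preceq z}:\alpha(c)\in\mathcal A_{\preceq z}\}.$$

Hence $\Pi(\mathcal E)\subset\mathcal E$. The support of $a$ contains $z$. By Lemma 6(a), after replacing $a$ by $a^*$ if necessary, we may assume that $a\notin\mathcal E$. Let $b$ be the translate of $\alpha(a)^*$ by $-1$. Then $b\in\mathcal B\cap\mathcal E$, and its support contains $z$. We claim that

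$$b\notin\mathcal A_{\prec z}+a\,\mathcal A_{\prec z}.\tag{10}$$

Otherwise $ac\in\mathcal E$ for some nonzero $c\in\mathcal A_{\prec z}$. Expanding as before, we may take $c\in\mathcal A(Q')$. Then $\omega(cc^*)\,a=\Pi(acc^*)\in\mathcal E$, with $\omega(cc^*)>0$. This contradicts $a\notin\mathcal E$.

Translate $a$ and $b$ so that their largest site is $n$. Both are then supported in $(n-C,n]$, for a suitable constant $C$. For $n>C$, the sum

$$\mathcal B([1,n-1])+a\,\mathcal B([1,n-1])+b\,\mathcal B([1,n-C])$$

is direct. Indeed, suppose that $c_0+ac_1+bc_2=0$. If $c_2\ne0$, apply to the tensor factor $\mathcal A([1,n-C])$ a linear functional taking the value $1$ at $c_2$. The result contradicts (10). So $c_2=0$, and (9) gives $c_0=c_1=0$.

Thus $\delta_n\ge2\delta_{n-1}+\delta_{n-C}$. The sequence grows at least as fast as a constant times $\lambda^n$, where $\lambda>2$ solves $\lambda^C=2\lambda^{C-1}+1$. ■

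*Theorem 1 (Area law):* Let $X$ be a regular nearest-neighbor ferromagnet on $\mathbb Z^d$, $d\ge2$. Let $Y$ be its image under a symmetric block transformation of side $L$ and rank $\rho$. If $Y$ is Markovian of some finite range and is not white noise, then

$$\log_2\rho\ \ge\ \tfrac12L^{d-1}.\tag{11}$$

The inequality is strict if $d=2$.

*Proof:* Suppose first that $\mathcal B$ consists of scalars. Then $\mathcal Y\subset\mathbb R1+\mathcal N$, so likelihoods are mapped to scalars for every choice of the upward direction. By Lemma 3(2), $\mathrm E[gg']=\mathrm E[g]\,\mathrm E[g']$ for likelihoods on opposite sides of any hyperplane between blocks. Any finite set of blocks can be split into single blocks by successive cuts of this kind. So $Y$ is white noise, contrary to assumption.

Proposition 2 therefore applies. On the other hand, (7) gives

$$\limsup_{m\to\infty}\frac{\log_2\delta_{mL}}{(mL)^{d-1}}\le\frac{2\log_2\rho}{L^{d-1}}.$$

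Comparing the two bounds proves the theorem. ■

## IV. Consequences on Special Cases

### A. Restriction to the Faces of the Blocks

*Corollary 2:* Let $X$ be a regular nearest-neighbor ferromagnet with $q$ states on $\mathbb Z^d$, $d\ge2$. Let $M(L)$ be the least number of labels of a symmetric block transformation of side $L$ whose output is Markovian and is not white noise. Then

$$\tfrac12L^{d-1}\le\log_2M(L)\le2d\,L^{d-1}\log_2q.$$

*Proof:* The lower bound is Theorem 1. For the upper bound, use the construction underlying [7] and [1, Th. 2]: let $Y_s$ be the restriction of $X$ to the faces of $B_s$. This rule is symmetric and records at most $2dL^{d-1}$ variables.

Given all other blocks, the law of $X_{B_s}$ depends only on the faces of the adjacent blocks. So $Y$ is Markovian of range one. The conditional law of $Y_s$ does depend on those faces, because the rows of $K_i$ are not proportional. Hence $Y$ is not white noise. ■

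Positive definiteness cannot be weakened to semidefiniteness. If the horizontal matrices $K_j$ have all entries equal, then $X$ consists of independent vertical Markov chains. For any odd $L$, keeping the center of each block then gives a Markovian field with $q$ labels that is not white noise.

### B. Majority Rule, Kadanoff, and Gaussian Transformations

*Corollary 3:* Let $X$ be a regular nearest-neighbor ferromagnet, with $d\ge2$ and $L\ge2$. The output of any symmetric block transformation with two labels is either white noise or not Markovian of any finite range.

*Proof:* Here $\log_2\rho\le1$. Theorem 1 requires $\log_2\rho>1$ if $d=2$, and $\log_2\rho\ge2$ if $d\ge3$. ■

*Corollary 4:* Let $X$ be the plus phase of the Ising ferromagnet in any uniform field, with $d\ge2$ and $0<\beta<\infty$. None of the following images of $X$ is Markovian:

1. its image under the majority rule, with ties broken by a fair coin, for any $L\ge2$;
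2. its image under the Kadanoff rule [1, eq. (22)], with labels $\pm1$ and any positive parameter, for any $L\ge2$;
3. its block averages, with or without independent Gaussian noise [1, eq. (25)], when $(L^d+1)^2<2^{L^{d-1}}$.

The last condition holds for $L\ge17$ if $d=2$, and for $L\ge4$ if $d=3$.

*Proof:* In the third case $\rho\le L^d+1$. By Theorem 1 and Corollary 3, it remains only to exclude white noise.

In all three cases, $f_s=\mathrm E[Y_s|X]$ is a nondecreasing, nonconstant function of the block sum. Choose adjacent sites $x\in B_s$ and $x'\in B_t$ in different blocks, and condition on all other spins. The conditional means of $f_s$ and $f_t$ are increasing in those spins, so their covariance is nonnegative by the FKG inequality [17]. The conditional covariance is also nonnegative. It is strictly positive when $X_x$ affects $f_s$ and $X_{x'}$ affects $f_t$, an event of positive probability. Thus $\operatorname{Cov}(Y_s,Y_t)=\operatorname{Cov}(f_s,f_t)>0$. ■

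These results also constrain finite images. After clearing the denominator of $\gamma$, (1) is a polynomial identity between expectations of observables, so it passes to local limits. Suppose that fields on growing boxes or tori converge to $X$, and that $Y$ is not Markovian. Then, for each $r$, only finitely many of their coarse images are Markovian of range $r$.

### C. Fixed Points of the Renormalization Group

The nearest-neighbor assumption is now dropped. Proposition 1 remains available, and diagonal mirrors take the place of Lemma 4.

*Lemma 8:* Let $X$ be regular and reflection positive in all diagonal mirrors. If $F$ is an observable in $\{x_d\ge1\}$ and $V[F]=\lambda[F]$ with $0<\lambda<1$, then $[F]=0$.

*Proof:* Let $v$ be one of the vectors $\pm e_i$ or $\pm e_i\pm e_j$, $i\ne j$. Given an observable $G$, choose a mirror perpendicular to $v$ with $G$ strictly on the side toward which $-v$ points. Form the Hilbert space of that side as in Section II-C, with classes $[\,\cdot\,]_v$. Translation by $-v$ induces a self-adjoint contraction $S_v$ on it.

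If $G\in\mathcal N_v$, testing (5) against the mirror image of $G$ gives $\langle[G]_v,S_v^n[G]_v\rangle=0$ for large $n$. Hence $S_v[G]_v=0$. Conversely, $S_v[G]_v=0$ implies $\mathrm E[GG']=0$ for every $G'$ supported in some half-space $\{v\cdot x>c\}$. This gives $G\in\mathcal N_w$ whenever $v\cdot w>0$, and in particular for $w=v$.

Any two of the listed vectors are joined by a chain with positive successive inner products. So all these spaces $\mathcal N_v$ coincide. Call them $\mathcal N$.

By hypothesis, $\tau F-\lambda F\in\mathcal N$. Take $v=e_1$. In the corresponding Hilbert space, $\tau$ induces an isometry $U$ commuting with $S_v$, and

$$US_v[F]_v=\lambda S_v[F]_v.$$

Since $\lambda<1$, we get $S_v[F]_v=0$. Thus $F\in\mathcal N$, so $V[F]=0$. Since $\lambda>0$, it follows that $[F]=0$. ■

*Theorem 2:* Let $X$ be a finite-state field on $\mathbb Z^d$, $d\ge2$, that is regular, reflection positive in all diagonal mirrors, and Markovian of finite range. Consider a block transformation of side $b\ge2$ with $\Lambda'=\Lambda$, such that each $p(\ell|\cdot)$ is invariant under the axial reflections of the block. If its output has the same law as $X$, then for each $i$ the families

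$$(X_x:x_i>0)\qquad\text{and}\qquad(X_x:x_i<0)$$

are independent.

*Proof:* It suffices to treat $i=d$. Fix a box $\Delta$ of coarse sites whose lowest layer is $s_d=1$. Let $R$ be the ring of $\Delta'=\Delta\cup(\Delta+e_d)$, and choose $k$ with $L=b^k\ge q^{|R|}$. Up to a translation, the $k$th iterate of the transformation is a symmetric block transformation of side $L$ and rank at most $q$. Its output $Y$ has the law of $X$, so Proposition 1 applies.

Let $\mathcal H_Y$ be the closed span of the classes of likelihoods in $\{s_d\ge0\}$. By Lemma 1(a), it is invariant under $V$. Let $g$ be a likelihood on $\Delta$. For $0\le t\le L$, the observable $\tau^tg$ is supported in the blocks of $\Delta'$. The vector $[\tau^tg]-[(\tau^tg)^R]$ belongs to $\mathcal H_Y$, and by (3) it is orthogonal to $\mathcal H_Y$. It is therefore zero.

The $L+1$ vectors $V^t[g]$ thus lie in a space of dimension at most $q^{|R|}\le L$. Some nonzero polynomial in $V$ annihilates $[g]$. Hence $[g]$ is a finite sum of eigenvectors of $V$. Each of them is a polynomial in $V$ applied to $[g]$, and so is the class of an observable. By Lemma 8, the only possible eigenvalues are $0$ and $1$.

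It follows that $V[g]=V^n[g]$ for all $n\ge1$. By tail triviality, $V^n[g]$ converges weakly to $\mathrm E[g]\,\Omega$. Put $G=\tau^{-L}g-\mathrm E[g]$, an observable in $\{x_d\ge1\}$. Then $V^{L+1}[G]=0$, and self-adjointness gives $V^L[G]=0$. That is, $[g]=\mathrm E[g]\,\Omega$.

So $g$ is uncorrelated with every observable in $\{x_d\le0\}$, and in particular with every likelihood in $\{s_d<0\}$. Hence $Y_\Delta$ is independent of $(Y_s:s_d<0)$. Since $\Delta$ is arbitrary and $Y$ has the law of $X$, the theorem follows. ■

The reflection assumptions are natural for renormalization. The plus phase of the isotropic Ising model is reflection positive in all axial and diagonal mirrors. This property passes through any rule whose functions $p(\ell|\cdot)$ are invariant under the symmetries of the cube, because blocks strictly on one side of a coarse mirror lie strictly on one side of the corresponding fine mirror. It also passes to weak limits.

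Suppose, then, that the majority or Kadanoff iterates of the critical Ising model converge to a tail-trivial field in which every finite pattern has positive probability. If that limit has a nonzero correlation at some $\ell^\infty$-distance of two or more, it has no finite-range Hamiltonian. The existence of such a limit is not asserted here.

## V. Conclusion

For regular nearest-neighbor ferromagnets and symmetric rules on disjoint blocks, the cost of exact locality has been determined up to a constant factor. Unless the coarse field is white noise, each label needs a number of bits proportional to the surface of its block, and that many suffice. Randomizing the rule or enlarging the coarse neighborhoods does not lower this order. Under the assumptions of Theorem 2, a finite-range model can moreover reproduce itself across resolutions only if its correlation length is zero.

Three questions remain open. The first is the best constant in Corollary 2. The second is whether the area law holds for asymmetric rules or overlapping blocks, where the proof of Lemma 2 does not apply. The third is how the number of labels, the range, and the error trade off when the Markov property is required only approximately.

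## References

[1] P. Pérez and F. Heitz, "Restriction of a Markov random field on a graph and multiresolution statistical image modeling," *IEEE Trans. Inform. Theory*, vol. 42, no. 1, 1996.

[2] B. Gidas, "A renormalization group approach to image processing problems," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 11, 1989.

[3] F.-C. Jeng, "Subsampling of Markov random fields," *J. Visual Commun. Image Represent.*, vol. 3, 1992.

[4] S. Lakshmanan and H. Derin, "Gaussian Markov random fields at multiple resolutions," in *Markov Random Fields: Theory and Application*, R. Chellappa and A. Jain, Eds. Academic Press, 1993.

[5] A. C. D. van Enter, R. Fernández, and A. D. Sokal, "Regularity properties and pathologies of position-space renormalization-group transformations: Scope and limitations of Gibbsian theory," *J. Stat. Phys.*, vol. 72, 1993.

[6] I. Horváth, "Ginsparg–Wilson relation and ultralocality," *Phys. Rev. Lett.*, vol. 81, 1998.

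[7] M. R. Luettgen, W. C. Karl, A. S. Willsky, and R. R. Tenney, "Multiscale representations of Markov random fields," *IEEE Trans. Signal Processing*, vol. 41, 1993.

[8] B. C. Geiger and A. Al-Bashabsheh, "On functions of Markov random fields," arXiv:2005.13908, 2020.

[9] P. M. Lenggenhager, D. E. Gökmen, Z. Ringel, S. D. Huber, and M. Koch-Janusz, "Optimal renormalization group transformation from information theory," *Phys. Rev. X*, vol. 10, 2020.

[10] C. Bertoni and J. M. Renes, "Minimizing couplings in renormalization by preserving short-range mutual information," arXiv:2107.00990, 2021.

[11] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, "Phase transitions and reflection positivity. I," *Commun. Math. Phys.*, vol. 62, 1978.

[12] C. J. Burke and M. Rosenblatt, "A Markovian function of a Markov chain," *Ann. Math. Statist.*, vol. 29, 1958.

[13] H. Reeh and S. Schlieder, "Bemerkungen zur Unitäräquivalenz von Lorentzinvarianten Feldern," *Nuovo Cimento*, vol. 22, 1961.

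[14] M. Takesaki, "Conditional expectations in von Neumann algebras," *J. Funct. Anal.*, vol. 9, 1972.

[15] B. Schumacher and R. F. Werner, "Reversible quantum cellular automata," arXiv:quant-ph/0405174, 2004.

[16] B. Bertini, P. Kos, and T. Prosen, "Exact correlation functions for dual-unitary lattice models in 1+1 dimensions," *Phys. Rev. Lett.*, vol. 123, 2019.

[17] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*. Cambridge Univ. Press, 2017.

[18] M. Biskup, C. Borgs, J. T. Chayes, and R. Kotecký, "Gibbs states of graphical representations of the Potts model with external fields," *J. Math. Phys.*, vol. 41, 2000.
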